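# Information Revelation with Little or No Intervention: Keeping a Shared Queue Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When self-interested users share a queue without knowing each other's preferences, their combined traffic may exceed the service rate. A manager can prevent this by collecting reports, recommending rates, and threatening to inject traffic of its own. We ask how strong the threat must be, and what remains possible with no threat at all.

We work in the flow control game of Canzian, Xiao, Zame, Zorzi and van der Schaar. A user's utility is its rate, raised to a private exponent, times the spare capacity, which is negative under overload. The exponents are i.i.d. on a fixed finite set of at least two values, the smallest being $\tau_1$. Recommendations are private and may be randomized.

For a large number $n$ of users, the least injection rate that guarantees stability is of order $1/n$ if $\tau_1\le1$, of order $n^{-\tau_1}$ if $1<\tau_1<3/2$, and exactly zero if $\tau_1\ge3/2$. With no threat, the least probability of overload is, respectively, of order $1$, of order $n^{1-\tau_1}/\ln n$, and zero. We also characterize the type distributions for which communication alone cannot change the outcome for any $n$. If negative utilities are instead replaced by zero, the least stabilizing rate is of order $1/n$ for every $\tau_1$.

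**Index Terms:** Mechanism design, intervention, communication equilibrium, flow control, stability.

## I. Introduction

A manager who runs a shared resource for self-interested users has two kinds of tools. It can talk to the users, asking what they want and telling them what to do. It can also act, degrading the service when they do something else. Acting requires a device that monitors the users and is powerful enough to hurt them, so it is useful to know how much of the work can be done by talk.

Mechanisms based on reports and recommendations were formalized by Myerson [2] and Forges [3]. Canzian et al. [1] combine them with the intervention devices of Park and van der Schaar [4] and apply the combination to an M/M/1 queue. Their device can transmit at a rate comparable to the capacity of the server. They compare it with a system that has neither communication nor intervention, and observe that the latter can become unstable. They do not examine communication without intervention.

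This missing case is a natural one, because the instability is caused by ignorance. If the users know each other's types, their equilibrium never overloads the queue. If they do not, the probability of overload tends to $1/2$ as their number grows. One might hope that exchanging information is enough to cure the problem. The obstacle is that each user would like the others to believe that it is about to transmit heavily.

In this paper we determine, up to constant factors and for large $n$, which combinations of intervention capability and overload probability can be achieved. We keep the utilities and the finite i.i.d. types of [1] and, as in [2], let the device randomize its messages. The orders of magnitude depend only on the lowest type $\tau_1$, with thresholds at $1$ and $3/2$ (Table I). We then find exactly which type distributions make talk alone useless for every $n$.

**Table I.** The cost of stability for large $n$, with unit capacity and at least two types.

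| Lowest type | Least capability with no overload | Least overload probability with no intervention |
|---|---|---|
| $\tau_1\le 1$ | $\Theta(1/n)$ | $\Theta(1)$ |
| $1<\tau_1<3/2$ | $\Theta(n^{-\tau_1})$ | $\Theta(n^{1-\tau_1}/\ln n)$ |
| $\tau_1\ge 3/2$ | $0$ | $0$ |

The engineering literature improves this game by changing the users' payoffs, through injected traffic [1] or dropped packets [5]. The work closest to ours is in economics. Goltsman and Pavlov [6] show that a mediator can make communication informative in a Cournot duopoly with private costs, even when direct talk cannot. Dai and Merotto [7] take up the general question of when mediated communication is possible with independent types. Under complete information, correlated equilibrium is unique in large classes of concave games [8], [9]. In large congestion and aggregative games, a mediator can implement complete information equilibria up to an additive error in the incentives [10], [11]. Here equilibrium utilities themselves vanish as $n$ grows, and we require exact incentives. We know of no earlier version of the trade-off in Table I.

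Several of our tools have precedents. Obedience is analyzed through second moments, as by Bergemann and Morris [12]. The truncation in Appendix A is the argument behind the level-one inequality [13]. Lotteries were used to screen attitudes to risk by Prescott and Townsend [14], and rarely used components that reward honesty appear in [15], [16]. The difficulty in our setting is that the manager cannot simply award a prize. The other users must be persuaded to leave room for it.

Section II describes the model. Section III treats stability, Section IV treats information revelation without intervention, and Section V concludes. The longer proofs are in the appendices.

## II. Flow control with a limited intervention capability

### A. Users and mechanisms

There are $n\ge2$ users, and the service rate is normalized to $1$. User $i$ chooses a rate $d_i\in[0,1]$ and the device chooses a rate $d_0$. As in [1],

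$$U_i=d_i^{t_i}\Big(1-d_0-\sum_{j=1}^n d_j\Big).\tag{1}$$

The types $t_i$ are private and i.i.d. They take the values $0<\tau_1<\dots<\tau_m$, $m\ge2$, with probabilities $p_k>0$ and mean $\theta$. This distribution is fixed. The letters $c$ and $C$ denote positive constants that depend only on it and may change from line to line.

In a mechanism with *capability* $\varepsilon$, the users report their types. The device then draws, from a distribution that depends on the reports, an intervention rule $f:[0,1]^n\to[0,\varepsilon]$ and a private message for each user. Each message contains a recommended rate. The users choose their rates, and $d_0=f(d_1,\dots,d_n)$.

The mechanism is *incentive compatible* if no user gains in expectation by lying, disobeying, or both, when the others are honest and obedient. By the revelation principle [2], more general reporting schemes achieve nothing more. Probabilities refer to honest and obedient play.

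**Definition 1.** The queue is *overloaded* if $d_0+\sum_i d_i\ge1$. The pair $(\varepsilon,q)$ is *achievable* if some incentive compatible mechanism with capability $\varepsilon$ has overload probability at most $q$.

### B. Incentive constraints

Let $I_i$ consist of user $i$'s type and message, and define

$$s=1-\sum_{j=1}^n d_j,\qquad S_i=\mathbb E[s\mid I_i],\qquad R_i=S_i+d_i,\qquad X_i=R_i^+ .$$

Thus $R_i\le1$ is the capacity that user $i$ expects the other users to leave free. We call it the user's *residual*. We write $\mathbb E_k$ for expectation given $t_i=\tau_k$, and put $\gamma(t)=t/(1+t)$ and $K(t)=t^t/(1+t)^{1+t}$. For $R\le1$,

$$\max_{0\le x\le1}x^t(R-x)=K(t)(R^+)^{1+t},\tag{2}$$

and the unique maximizer is $x=\gamma(t)R^+$.

**Lemma 1.** *An incentive compatible mechanism with capability $\varepsilon$ satisfies, for all $i,k,l$,*

$$d_i^{t_i}(R_i-d_i)\ge K(t_i)\big((R_i-\varepsilon)^+\big)^{1+t_i}\quad\text{a.s.},\tag{3}$$

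$$\mathbb E_k\big[X_i^{1+\tau_k}\big]\ge\mathbb E_l\big[((X_i-\varepsilon)^+)^{1+\tau_k}\big].\tag{4}$$

*Conversely, suppose the device sends $0$ when everyone obeys and $\varepsilon$ otherwise. Then the mechanism is incentive compatible if (3) holds and*

$$\mathbb E_k\big[d_i^{\tau_k}S_i\big]\ge K(\tau_k)\,\mathbb E_l\big[X_i^{1+\tau_k}\big]\qquad(l\ne k).\tag{5}$$

*For $\varepsilon=0$, condition (3) says that $d_i=\gamma(t_i)X_i$, or equivalently $d_i=t_iS_i^+$, and then (4) and (5) coincide.*

*Proof.* By independence, a user who reports $\tau_l$ faces the same joint distribution of its message and the others' rates as an honest user of type $\tau_l$. Given the message, rate $x$ yields a user of true type $t$ between $x^t(R_i-\varepsilon-x)$ and $x^t(R_i-x)$. Under the rule in the converse, obedience yields the upper value and disobedience the lower one. All the claims now follow from (2). ∎

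Relabeling the users by a uniformly random, announced permutation preserves incentive compatibility and the overload probability. In impossibility proofs we may therefore assume that the mechanism is symmetric. We then drop the index $i$.

### C. Three reference mechanisms

*No communication.* Let $\gamma_k=\gamma(\tau_k)$ and $\bar\gamma=\sum_kp_k\gamma_k$. The Bayesian Nash equilibrium of [1] is

$$d_i^{BNE}=\frac{\gamma(t_i)}{1+(n-1)\bar\gamma}.\tag{6}$$

It overloads the queue when $\sum_i\gamma(t_i)-n\bar\gamma\ge1-\bar\gamma$. By the central limit theorem, the probability of this event tends to $1/2$.

*Full disclosure.* The device may publish the reports and recommend the complete information equilibrium $d_i=t_i/(1+\sum_jt_j)$. This avoids overload and satisfies (3). However, $R_i=(1+t_i)/(1+\sum_jt_j)$ increases with $i$'s report, so (4) fails when $\varepsilon=0$.

For large $n$, even a liar who obeys gains. Its utility from reporting $r$ is $r^{t_i}/(1+r+\sum_{j\ne i}t_j)^{1+t_i}$, which increases up to $r=t_i(1+\sum_{j\ne i}t_j)$. Hence the argument in [1, Sec. IV-A] that equilibrium recommendations ensure honesty does not apply to this game.

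*Equal rates.* The device may ignore the reports, recommend $1/(n+1)$ to everyone, and answer any deviation with the rate $2/(n+1)$. A deviator gets at most zero, so $(2/(n+1),0)$ is achievable.

## III. Stability with little or no intervention

The following is our main result.

**Proposition 2.** *There are $c,C>0$ such that the following holds for all sufficiently large $n$.*

1. *If $\tau_1\le1$, every achievable pair satisfies $n\varepsilon+q\ge c$. The pair $(2/n,0)$ is achievable.*
2. *If $1<\tau_1<3/2$, every achievable pair satisfies $n\varepsilon+q\ln n\ge c\,n^{1-\tau_1}$. Every pair with $n\varepsilon+q\ln n\ge C\,n^{1-\tau_1}$ is achievable.*
3. *If $\tau_1\ge3/2$, the pair $(0,0)$ is achievable.*

We prove the necessary conditions first and then give the mechanisms.

### A. Limits of incentive compatible mechanisms

Let $\sigma=\mathbb Es$ and $W=X/\sigma-(1+t)$. The variable $W$ measures how far residuals are from being proportional to $1+t$, as they are under full disclosure. Obedience and stability force $W$ to be small, whereas honesty forces it to be large.

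**Lemma 3.** *There is $c_0>0$ such that, for large $n$, every symmetric incentive compatible mechanism with $n\varepsilon\le c_0$ and overload probability at most $q$ satisfies $c/n\le\sigma\le C/n$ and*

$$\mathbb EW^2\le C\Big(n\varepsilon+\zeta^2q+\frac{\zeta}{\sqrt n}+e^{-2\zeta^2}\Big)\qquad\text{for every }\zeta>0.\tag{7}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *If $c_0$ is small enough, these mechanisms also satisfy $\mathbb EW^2\ge c\,n^{-(\tau_1-1)^+}$.*

*Proof.* Take $k=1$ and $l=m$ in (4). The inequalities of Minkowski and Jensen give

$$1+\tau_1+\big(\mathbb E_1|W|^{1+\tau_1}\big)^{1/(1+\tau_1)}\ge1+\tau_m-\mathbb E_m|W|-\varepsilon/\sigma .$$

For small $c_0$ we have $\varepsilon/\sigma\le(\tau_m-\tau_1)/2$, so $\mathbb E|W|^{1+\tau_1}\ge c$. If $\tau_1\le1$, Jensen's inequality finishes the proof. If $\tau_1>1$, then $X\le1$ gives $|W|\le Cn$, and hence $|W|^{1+\tau_1}\le Cn^{\tau_1-1}W^2$. ∎

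The necessary conditions in Proposition 2 are immediate if $n\varepsilon>c_0$. Otherwise we combine the two lemmas. For $\tau_1\le1$, take $\zeta$ to be a large constant. For $1<\tau_1<3/2$, take $\zeta=\sqrt{\ln n}$, so that the last two terms of (7) are $o(n^{1-\tau_1})$.

*Interpretation:* A user who admits to a low type is usually left less room by the others. It can be compensated by a rare, very large residual, because its utility (2) is convex in the residual. With no threat and no overload, (7) allows $W$ a second moment of order $\sqrt{\ln n/n}$. This pays for a residual of order $n$ times the usual one, with probability of order $n^{-5/2}\sqrt{\ln n}$. Relative to its usual utility, the lowest type values this prize at $n^{\tau_1-3/2}\sqrt{\ln n}$. This explains the threshold $3/2$, and why the threshold itself belongs to the favorable case.

### B. Mechanisms that attain the limits

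Assume $\tau_1>1$. Our two mechanisms share the following structure, and both use the intervention rule of Lemma 1.

Let $h=\sqrt{n\ln n}$, and let $N_k$ be the number of reports equal to $\tau_k$. A profile is *typical* if $|N_k-np_k|\le2h$ for all $k$. By Hoeffding's inequality [17], the other profiles have total probability at most $2mn^{-8}$. On those profiles the device uses full disclosure.

On a typical profile, the device holds a *lottery* with probability $J$. It picks one user uniformly and, if that user reported $\tau_k$, declares it the *winner* with probability $\omega_k$. For a constant $\delta>0$, we set

$$\omega_k=e^{-\tau_k-\tau_k^2/2},\qquad\rho_k=\delta e^{\tau_k},\qquad F_k=\frac{\rho_kn}{1+\tau_k}.\tag{8}$$

Rates are measured in a unit $\alpha=(1+o(1))/(n\theta)$. A winner of type $\tau_k$ is recommended $\alpha\tau_kF_k$. Nobody else is told whether a lottery took place.

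**Lemma 5.** *Suppose that (3) holds. Suppose also that, on typical profiles, a winner of type $\tau_k$ has $S_i=(1+o(1))\alpha F_k$ and every other user has $R_i\le(1+\tau_m+o(1))\alpha$. There is $C_1$, depending only on $\delta$ and the type distribution, such that $J\ge C_1n^{-\tau_1}$ implies incentive compatibility for large $n$.*

*Proof.* For large $n$, every non-winner has $R_i\le C_0\alpha$ with $C_0=2(1+\tau_m)\theta/\tau_1$, also on atypical profiles. Divide (5) by $K(\tau_k)\alpha^{1+\tau_k}$. Its left side is at least $(1-o(1))Jn^{\tau_k}\omega_k\rho_k^{1+\tau_k}$. Its right side is at most $(1+o(1))Jn^{\tau_k}\omega_l\rho_l^{1+\tau_k}+C_0^{1+\tau_k}$. Finally,

$$\omega_l\rho_l^{1+\tau_k}=\delta^{1+\tau_k}\exp\big(\tau_k^2/2-(\tau_k-\tau_l)^2/2\big)$$

has a strict maximum at $l=k$. So (5) holds if $C_1$ is large enough. ∎

It remains to make room for the winner.

**Lemma 6.** *For large $n$, the pair $(0,0)$ is achievable if $\tau_1\ge3/2$, and $(0,\,Cn^{1-\tau_1}/\ln n)$ is achievable if $1<\tau_1<3/2$.*

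*Proof.* See Appendix B. ∎

**Lemma 7.** *If $1<\tau_1<3/2$, then $(Cn^{-\tau_1},0)$ is achievable for large $n$.*

*Proof.* See Appendix C. ∎

Achievability is preserved when $\varepsilon$ or $q$ increases. These two lemmas and the equal-rate mechanism therefore complete the proof of Proposition 2.

*Interpretation:* The mechanism of Lemma 6 overbooks the server and then asks some users to slow down. The request usually means that demand is high and spare capacity is scarce, so on this evidence alone the user would slow down even more than asked. The device exploits that margin by occasionally making the same request in order to clear the way for a winner.

These mechanisms provide stability, not short delays. When they never overload the queue they have $s\ge c/n$, so the delay $1/s$ is $O(n)$, as under complete information. This order is unavoidable for $n\varepsilon\le c_0$, since $\mathbb E[1/s]\ge1/\sigma\ge cn$.

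### C. Truncated utilities

Under (1), overload gives negative utility. One may instead regard an overloaded queue as merely worthless. A user can then transmit heavily at no risk, hoping that room has been cleared for somebody else. This destroys the value of prizes.

**Proposition 8.** *If users maximize the expectation of $U_i^+$, the least capability that allows overload probability zero is $\Theta(1/n)$, whatever the value of $\tau_1$.*

*Proof.* See Appendix D. ∎

## IV. Information revelation without intervention

We return to the utilities (1) and set $\varepsilon=0$. Even when talk cannot stabilize the queue, it might change the outcome. Whether it can depends on the types that transmit less than the average in (6). Consider the condition

$$\frac{\bar\gamma}{2}\le\gamma_k\le\frac12\qquad\text{for every }k\text{ such that }\gamma_k<\bar\gamma.\tag{9}$$

**Proposition 9.** *If (9) holds, then for every $n\ge2$ every incentive compatible mechanism with capability $0$ recommends the rates (6) almost surely.*

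*If (9) fails, then for all large $n$ there is an incentive compatible mechanism with capability $0$ whose outcome differs from (6) and which gives every type an expected utility of at least $c/n^2$.*

*Proof.* See Appendix E. ∎

Under (6), type $\tau$ obtains $\Theta(n^{-1-\tau})$. When (9) fails, talk alone can therefore multiply the utility of every type above $1$ by an unbounded factor.

*Interpretation:* A light user can be paid for its honesty in two ways. If $\gamma_k<\bar\gamma/2$, it can be paid with better warnings of overload. If $\gamma_k>1/2$, that is, $\tau_k>1$, it can be paid with rare prizes. When neither applies, no mechanism works.

For example, (9) holds for every distribution whose types lie in $[1/3,1]$. In the numerical example of [1], the types $0.1$ and $1$ are equally likely, and $\gamma_1=8/88<13/88=\bar\gamma/2$. For large $n$, talk can change the outcome in that example, but by Proposition 2 it cannot make overload vanishingly rare.

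## V. Conclusion

We have separated the contributions of communication and intervention to the stability of the queue studied in [1]. For large $n$, a threat comparable to one user's traffic is always sufficient, and it is necessary when $\tau_1\le1$ or when utilities are truncated. With the original utilities, a much weaker threat suffices for $1<\tau_1<3/2$, and none is needed from $3/2$ on.

The lottery mechanisms rely on randomized private messages and a known type distribution. As in [1], honest and obedient play is one equilibrium and need not be the only one. We have not optimized the constants, and the number of users required may be very large near the thresholds.

## Appendix A: Proof of Lemma 3

*Approximate best responses.* Put $\Delta=d-tS^+$. If $R\le0$, then (3) forces $d=0$, and $\Delta=X=0$.

If $R>0$, then (3) forces $z=d/R\in[0,1]$, so $S\ge0$. The function $z^t(1-z)$ has a unique, nondegenerate maximum, so it is at most $K(t)(1-c(z-\gamma(t))^2)$. By (3) and Bernoulli's inequality, it is at least $K(t)(1-(1+t)\varepsilon/R)$. Moreover, $\Delta=(1+t)R(z-\gamma(t))$. In both cases we obtain

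$$X=(1+t)S^++\Delta,\qquad\Delta^2\le C\varepsilon X,\qquad X\le C(d+\varepsilon).\tag{10}$$

The last inequality follows from the second and from $tX=(1+t)d-\Delta$.

*The size of $\sigma$.* Since $1-s=\sum_id_i$, and $d=0$ whenever $S<0$,

$$\sigma-\mathbb Es^2=n\,\mathbb E[dS]\ge0.\tag{11}$$

Hence $\sigma\ge0$ and $\mathbb Ed=(1-\sigma)/n\le1/n$. For $n\varepsilon\le1$, (10) gives $\sigma\le\mathbb EX\le C/n$ and $\mathbb E\Delta^2\le C\varepsilon/n$. Also $dS=d(d-\Delta)/t\ge(d^2-\Delta^2)/(2t)$, so (11) yields

$$\sigma\ge\frac{(1-\sigma)^2}{2\tau_mn}-C\varepsilon\ge\frac cn$$

when $c_0$ is small and $n$ is large. In particular, $\mathbb E(\Delta/\sigma)^2\le Cn\varepsilon$.

*A variance identity.* Define

$$u=\frac{S^+}\sigma,\qquad v=\frac s\sigma-1,\qquad Z=\theta-\frac1n\sum_it_i,\qquad B=\mathbb E[t(u-1)^2],\qquad V=\frac{\mathbb Ev^2}n .$$

We have $\operatorname{Var}s=-n\mathbb E[d(s-\sigma)]=-n\mathbb E[d(S^+-\sigma)]$. Substituting $d=\sigma tu+\Delta$ gives

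$$V+B=-\mathbb E[t(u-1)]-\mathbb E[(\Delta/\sigma)(u-1)].$$

Since $u\ge S/\sigma$, symmetry gives $\mathbb E[t(u-1)]\ge\mathbb E[tv]=-\mathbb E[Zv]$. The last term of the identity is at most $B/2+Cn\varepsilon$ in absolute value. Therefore

$$V+B/2\le\mathbb E[Zv]+Cn\varepsilon.\tag{12}$$

*The role of stability.* The variable $v$ has mean zero, and $v\ge-1$ outside an event of probability at most $q$. Thus $\mathbb E|v|=2\mathbb Ev^-\le2+2\sqrt{qnV}$.

Let $w=\tau_m-\tau_1$. Hoeffding's inequality states that $\Pr(|Z|>x)\le2e^{-2nx^2/w^2}$. For $x_0=w\zeta/\sqrt n$, integration gives

$$\mathbb E\big[((|Z|-x_0)^+)^2\big]\le w^2e^{-2\zeta^2}/n.$$

Splitting $|Z|$ at $x_0$ and applying Cauchy–Schwarz,

$$\mathbb E[Zv]\le\frac{2w\zeta}{\sqrt n}+w\big(2\zeta\sqrt q+e^{-\zeta^2}\big)\sqrt V\le\frac{2w\zeta}{\sqrt n}+V+\frac{w^2}4\big(2\zeta\sqrt q+e^{-\zeta^2}\big)^2 .$$

By (12), $B$ is bounded by the right side of (7). So is $\mathbb EW^2$, because $W=(1+t)(u-1)+\Delta/\sigma$. ∎

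## Appendix B: Proof of Lemma 6

Here and in Appendix C, expectations are conditional on a typical profile. This changes $\mathbb EN_k$ by $O(n^{-7})$. Let $G=\sum_it_i-n\theta$, and let $N_k'$ be the number of non-winners of type $\tau_k$.

The device will choose a target $F$ for $s/\alpha$, with $F=F_k$ if a user of type $\tau_k$ wins. Put $\tilde F=(1+\tau_k)F=\rho_kn$ in that case, and $\tilde F=F$ if nobody wins. If $M$ counts the users with a given type and message, then by symmetry those users have $S_i=\mathbb E[Ms]/\mathbb EM$.

*Parameters.* Let $A=2\sum_k\tau_k$, so that $|G|\le Ah$. By the moderate deviation principle for bounded i.i.d. variables [18, Thm. 3.7.1], for fixed $\kappa>0$ the unconditional probabilities of $\{G\ge\kappa h\}$ and $\{G\le-\kappa h\}$ are both $n^{-\kappa^2/(2\operatorname{Var}t)+o(1)}$. Fix $\kappa\le1$ with $\kappa^2/(2\operatorname{Var}t)<\min\{1/2,\tau_1-1\}$, and set

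$$\eta=\frac{\kappa}{8(A+\kappa)},\qquad H=\frac{\kappa h}2,\qquad\beta=\max\Big\{\frac12,\frac{Ln^{2-\tau_1}}h\Big\}.$$

Choose $\delta$ so that $\rho_m=\tau_1\eta p_1/2$. Put $b=\sum_kp_k\omega_k\rho_k^2/(1+\tau_k)$ and $L=8bC_1/\kappa$, with $C_1$ from Lemma 5. Note that $\tau_1\eta\le1/16$ and $e_n:=\beta h/n\to0$.

We will select $J$ between

$$J_-=\frac{\kappa\beta h}{8bn^2}\ge C_1n^{-\tau_1}\qquad\text{and}\qquad J_+=\frac{3A\beta h}{bn^2}.$$

All estimates below are uniform on this interval.

*The target.* After a lottery with no winner, let $F=1$. When there is no lottery, let $F=1/2+H\chi$. Here $\chi\in\{-1,0,1\}$ is random, equals $1$ only if $G\le-\kappa h$, and equals $-1$ only if $G\ge\kappa h$. We require

$$\Pr(\chi=1)=\beta/H,\qquad\Pr(\chi=-1)=(\beta-\tfrac12)/H .$$

Such a variable exists because $\beta/H=O(n^{-\min\{1/2,\tau_1-1\}})$. We then have $\mathbb EF=1+O(e_n)$ and $\mathbb E|F|=O(\beta)$.

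*The recommendations.* Let $\bar\ell=(A+\kappa)h/(\tau_1\eta)$ and

$$y_1=\frac{\mathbb E[N_1'F]-(1-\eta)\bar\ell}{\mathbb EN_1'-\bar\ell},\qquad y_k=\frac{\mathbb E[N_k'F]}{\mathbb EN_k'}\quad(k\ge2).$$

Since $N_k'=np_k+O(h)$, every $y_k$ is $1+O(e_n)$. Define

$$g=\tau_1(y_1-1+\eta),\qquad Q=\sum_k\tau_ky_kN_k'+\tilde F,\qquad\frac1\alpha=\mathbb EQ-g\bar\ell,\qquad\ell^*=\bar\ell+\frac{Q-\mathbb EQ}g .$$

Then $g=\tau_1\eta+o(1)$ and $1/\alpha=(1+o(1))n\theta$. Round $\ell^*$ at random to an adjacent integer $\ell$, with conditional mean $\ell^*$.

The device says "slow" to $\ell$ uniformly chosen non-winners of type $\tau_1$ and recommends $\alpha\tau_1(1-\eta)$ to them. Every other non-winner of type $\tau_k$ hears "normal" and is recommended $\alpha\tau_ky_k$. The total load is $\alpha(Q-F-g\ell)$, so

$$s/\alpha=F+g(\ell-\ell^*).\tag{13}$$

To check that this is well defined, observe that uniformly

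$$g\ell^*=(A+\kappa)h+G+\tilde F+o(h).\tag{14}$$

The right side lies between $(\kappa/2-o(1))h$ and $\rho_mn+O(h)$. Hence $0\le\ell\le(p_1/2+o(1))n\le N_1'$. All recommended rates lie in $[0,1]$.

*Obedience.* We need $d_i=t_iS_i$ for every message. By (13), this holds for winners and for normal users of types $\tau_2,\dots,\tau_m$. For slow users it is the equation

$$\Phi(J):=\mathbb E\big[\ell\,(s/\alpha-1+\eta)\big]=0 .$$

Since $\mathbb E\ell=\bar\ell$, this equation and the definition of $y_1$ also give the condition for normal users of type $\tau_1$.

By (13),

$$\Phi(J)=\mathbb E[\ell^*(F-1+\eta)]+g\,\mathbb E(\ell-\ell^*)^2.$$

This is continuous in $J$, because the variance of the rounding is a continuous function of $\ell^*$. By (14),

$$g\Phi(J)=\frac{\kappa h}8+\mathbb E\big[(G+\tilde F)(F-1+\eta)\big]+o(\beta h).$$

Lotteries contribute $(b+o(1))Jn^2$ to the expectation. Given that there is no lottery, the expectation equals $H\,\mathbb E[G\chi+H\chi^2]+O(1)$. When $\chi\ne0$ we have $-Ah\le G\chi+H\le-\kappa h/2$. Also $H\Pr(\chi\ne0)=2\beta-\frac12\in[\beta,2\beta]$, and $\kappa h/8\le\kappa\beta h/4$. It follows that

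$$-(2A+o(1))\beta h\le g\Phi(J)-bJn^2\le-(\kappa/4-o(1))\beta h .$$

Thus $\Phi(J_-)<0<\Phi(J_+)$, and we take $J$ to be a root. Condition (3) now holds with $\varepsilon=0$, and Lemma 5 gives incentive compatibility.

*Overload.* By (13), $s/\alpha\ge1/2-g>1/4$ unless there is no lottery and $\chi=-1$. The overload probability is therefore at most

$$\frac{\beta-1/2}H\le\frac{2L}\kappa\cdot\frac{n^{1-\tau_1}}{\ln n}.$$

If $\tau_1\ge3/2$, then $Ln^{2-\tau_1}/h\le L/\sqrt{\ln n}$. So $\beta=1/2$ for large $n$, and the probability is zero. ∎

## Appendix C: Proof of Lemma 7

Choose $\delta$ so that $\rho_m=\tau_1p_1/8$, and set

$$\alpha=\frac1{n\theta},\qquad J=C_1n^{-\tau_1},\qquad\eta=n^{(1-\tau_1)/2}.$$

Since $\tau_1<3/2$, we have $h=o(n\eta^2)$. Let $\ell_k=\lfloor2\rho_kn/\tau_1\rfloor$ for $k\ge1$, and

$$\ell_0=\Big\lfloor8J\sum_{k\ge1}p_k\omega_k\ell_k(F_k-\tfrac12)\Big\rfloor=\Theta(n\eta^2).$$

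*The recommendations.* The device chooses a target $F$ and a number $\ell$ as follows.

- If a user of type $\tau_k$ wins, $(F,\ell)=(F_k,\ell_k)$.
- After a lottery with no winner, $(F,\ell)=(1,0)$.
- With no lottery, a hidden fair coin selects $(1/4,\ell_0)$ or $(7/4,0)$.

Non-winners of type $\tau_k$, $k\ge2$, are recommended $\alpha\tau_k$. Those of type $\tau_1$ are split at random into three groups. A group of size $\ell$ is recommended $\alpha\tau_1/2$, and groups of sizes $M_\pm$ are recommended $\alpha\tau_1(1\pm\eta)$. Each user learns only its own group. Then

$$s/\alpha-F=D-\tau_1\eta(M_+-M_-),\qquad D=n\theta-\sum_k\tau_kN_k'+\frac{\tau_1\ell}2-\tilde F .$$

In all three cases $D=O(h+\ell_0)=O(n\eta^2)$, and $M_++M_-=N_1'-\ell\ge p_1n/2$. We can therefore choose $M_+-M_-=O(n\eta)$ so that $|s/\alpha-F|\le\tau_1\eta$. In particular, $s\ge\alpha/5$ and the queue is never overloaded.

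*Approximate obedience.* We claim that $d_i-t_iS_i=O(\alpha\eta)$ for every message. This is immediate for winners.

Consider a group that is recommended $\alpha\tau_k$ or $\alpha\tau_1(1\pm\eta)$. When nobody wins, its size $M$ is a fixed multiple of $n$, up to a factor $1+O(\eta)$. Winning events contribute $O(Jn^2)=O(n\eta^2)$ to $\mathbb E[MF]$. Hence $\mathbb E[MF]/\mathbb EM=1+O(\eta)$, as required.

For the remaining group, the choice of $\ell_0$ gives $\mathbb E[\ell(F-\frac12)]=O(1+J\ell_0)$, while $\mathbb E\ell\ge\ell_0/3$. The ratio is $O(1/\ell_0+J)=O(\eta)$. This proves the claim.

*The threat.* The claim gives $d_i/R_i-\gamma(t_i)=O(\alpha\eta/R_i)$, and $R_i\ge\alpha\tau_1/2$. Expanding $z^{t_i}(1-z)$ at its maximum,

$$d_i^{t_i}(R_i-d_i)\ge K(t_i)R_i^{1+t_i}\big(1-C\alpha\eta^2/R_i\big).$$

Thus (3) holds with $\varepsilon=C\alpha\eta^2=O(n^{-\tau_1})$. Lemma 5 completes the proof. ∎

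## Appendix D: Proof of Proposition 8

The equal-rate mechanism gives the upper bound. For the lower bound, suppose that along a sequence $n\to\infty$ there are symmetric incentive compatible mechanisms with no overload and $n\varepsilon\to0$.

They are also incentive compatible under (1), since equilibrium utilities are unchanged and deviations pay no more. So (10) holds, and Lemma 3 gives $\sigma=\Theta(1/n)$ and $\mathbb EW^2\to0$.

Write $a=\tau_1$ and $\Pi=\mathbb E_1[d^aS]$. This bounds the lowest type's equilibrium utility from above. The option of reporting $\tau_m$ gives

$$\Pi\ge K(a)\sigma^{1+a}\big((1+\tau_m)^{1+a}-o(1)\big).\tag{15}$$

For $y\ge4\varepsilon$, the user can also draw its report from the prior and transmit at rate $y/4$. It then obtains at least $(y/4)^as/2$ when $s>y$, and never less than zero. Hence

$$\mathbb E[s\mathbf 1_{s>y}]\le C\Pi y^{-a}.\tag{16}$$

Let $x\ge1/n$, $y=x/(4\tau_m)$ and $\mathcal A=\{x<d\le2x\}$. On $\mathcal A$, (10) gives $\Delta=o(d)$, so $S\ge2y$. By symmetry and $\sum_id_i\le1$,

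$$\mathbb E[dS\mathbf 1_{\mathcal A}]=\mathbb E[ds\mathbf 1_{\mathcal A}]\le\tfrac12\mathbb E[dS\mathbf 1_{\mathcal A}]+\tfrac1n\mathbb E[s\mathbf 1_{s>y}].$$

With (16), this yields $\mathbb E_1[d^aS\mathbf 1_{\mathcal A}]\le C\Pi/(nx)$. Fix $M\ge1$ and sum over $x=2^jM/n$, $j\ge0$. The event $\{d>M/n\}$ contributes at most $C\Pi/M$ to $\Pi$.

On the complementary event $X/\sigma$ is bounded, by (10). Since $\mathbb EW^2\to0$, (2) shows that this event contributes at most $K(a)\sigma^{1+a}((1+a)^{1+a}+o(1))$. Comparing with (15),

$$(1-C/M)(1+\tau_m)^{1+a}\le(1+a)^{1+a},$$

which is false for large $M$. ∎

## Appendix E: Proof of Proposition 9

### 1) Condition (9) holds

Assume symmetry. Write $\gamma=\gamma(t)$, $Y=R^-$ and $r=\mathbb ER=\sigma+(1-\sigma)/n$. Identity (11) holds for every $n$, so $r>0$. Let

$$e=d-r\gamma=\gamma(X-r),\qquad\Lambda=\sum_id_i,\qquad\Gamma=\sum_i\gamma(t_i).$$

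Since $\mathbb E[\Lambda\mid I]=1-R+d$ and the types are independent,

$$\begin{aligned}0\le\tfrac1n\operatorname{Var}(\Lambda-r\Gamma)&=\operatorname{Cov}(d-R,\,d-2r\gamma)+r^2\operatorname{Var}\gamma\\&=\operatorname{Var}e-\operatorname{Cov}(R,e)+r\operatorname{Cov}(R,\gamma).\end{aligned}$$

Now $\operatorname{Var}e\le\mathbb E[\gamma^2(X-r)^2]$. Using $R=X-Y$ and $XY=0$, we also have $\operatorname{Cov}(R,e)=\mathbb E[\gamma(X-r)^2]+r\mathbb E[\gamma Y]$. Therefore

$$\mathbb E\big[\gamma(1-\gamma)(X-r)^2\big]\le r\operatorname{Cov}(X,\gamma)+r\,\mathbb E[(\bar\gamma-2\gamma)Y].\tag{17}$$

By (9), the last term is at most zero.

Put $x=X/r$, $v_k=\mathbb E_k(x-1)^2$ and $x^*=\max_l\mathbb E_lx$. For $0<\tau\le1$ and $x\ge0$,

$$1+(1+\tau)(x-1)\le x^{1+\tau}\le1+(1+\tau)(x-1)+\tau(x-1)^2 .$$

The first inequality is convexity. The second is $x^\tau\le1+\tau(x-1)$ multiplied by $x$. Thus (4) implies $x^*-\mathbb E_kx\le\gamma_kv_k$ whenever $\tau_k\le1$. By (9), this covers every $k$ with $\gamma_k<\bar\gamma$, so

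$$\operatorname{Cov}(x,\gamma)=\sum_kp_k(\bar\gamma-\gamma_k)(x^*-\mathbb E_kx)\le\sum_kp_k(\bar\gamma-\gamma_k)^+\gamma_kv_k .$$

Substituting in (17) gives

$$\sum_kp_k\gamma_k\big(1-\max\{\gamma_k,\bar\gamma\}\big)v_k\le0.$$

Hence $X=r$ almost surely. Then $r=1-(n-1)\bar\gamma r$, which gives (6).

### 2) Condition (9) fails

At least one of two cases occurs.

- *Case A:* some type $\tau_*>1$ has $\gamma(\tau_*)<\bar\gamma$.
- *Case B:* $\gamma_1<\bar\gamma/2$. We then put $\tau_*=\tau_1$.

A user has class $\xi=1$ if it reports $\tau_*$, and class $\xi=0$ otherwise. Let $p=\Pr(\xi=1)$, $p'=1-p$ and $g_\xi=\mathbb E[\gamma(t)\mid\xi]$. In both cases $g_0>g_1$. In Case B, moreover, $p'(g_0-g_1)=\bar\gamma-g_1>g_1$. The device mixes two modes.

*Ordinary mode.* For a small constant $\eta>0$, the device secretly chooses $M=\lfloor\eta\sqrt n\rfloor$ standby users at random. The other $N=n-M$ users are regular.

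Let $\chi=1$ if the number of regular users of class $0$ exceeds its median, and $\chi=-1$ if it is below. Ties are randomized so that $\mathbb E\chi=0$. For a regular user, put $\iota=\mathbb E[\chi\mid\xi=0]-\mathbb E[\chi\mid\xi=1]$. Then $Npp'\iota$ is the mean absolute deviation of a binomial variable from its median, so $\iota=\Theta(n^{-1/2})$.

Each standby user independently hears "stop" with probability $(1+\varphi_\xi\chi)/2$ and is then recommended $0$. Here $\varphi_1=1$, and $\varphi_0\in(0,1]$ is chosen below. Everyone else hears only "go" and is recommended $\gamma(t_i)A_{\xi_i}$. Define

$$a_\xi=g_\xi A_\xi,\qquad\bar a=pa_1+p'a_0,\qquad b=pa_1+p'\varphi_0a_0,$$

$$\sigma_0=1-(N+M/2)\bar a,\qquad\Omega=Npp'\iota(a_0-a_1)-(M-1)b/2 .$$

Let $P_i=1-\sum_{j\ne i}d_j$. A regular user has $\mathbb E[P_i\mid\xi]=\sigma_0+\bar a+Mb\,\mathbb E[\chi\mid\xi]/2$. A standby user of either class has $\mathbb EP_i=\sigma_0+\bar a/2$ and $\mathbb E[P_i\chi]=-\Omega$. The residual after "go" therefore equals $A_\xi$ exactly when

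$$\Big(N+\frac M2\Big)A_\xi=N\Big(\sigma_0+\bar a+\frac{Mb}2\mathbb E[\chi\mid\xi]\Big)+\frac M2\Big(\sigma_0+\frac{\bar a}2+\varphi_\xi\Omega\Big).\tag{18}$$

The difference of these two equations is

$$(2N+M)(A_0-A_1)=M\big(Nb\iota-(1-\varphi_0)\Omega\big).\tag{19}$$

In Case A take $\varphi_0=1$. Then (19) reads $A_0-A_1=\psi\bar a$, where $\psi=MN\iota/(2N+M)=O(\eta)$. For small $\eta$ it has a solution with $1<A_0/A_1<2$, and $\Omega\ge c\sqrt n\,\bar a$.

In Case B take $A_0=A_1$. With $\hat b=pg_1+p'\varphi_0g_0$, equation (19) becomes

$$\hat b=(1-\varphi_0)\Big(pp'(g_0-g_1)-\frac{M-1}{2N\iota}\,\hat b\Big).$$

The fraction is $O(\eta)$. Since $g_1<p'(g_0-g_1)$, the left side is smaller than the right when $\eta$ and $\varphi_0$ are small positive constants. It is larger at $\varphi_0=1$. So there is a root $\varphi_0$ bounded away from zero, and at this root $\Omega\ge Nb\iota\ge c\sqrt n\,\bar a$.

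In both cases the common scale of $A_0$ and $A_1$ is still free. The average of (18) over $\xi$ has the form $1=(n+O(\sqrt n))\bar a$, with a coefficient that does not depend on the scale. It fixes $\bar a\sim1/n$, and it also gives $\sigma_0\le pA_1+p'A_0=O(1/n)$. Consequently, in the ordinary mode,

$$\mathbb E[P_i\mathbf 1_{\rm stop}\mid t_i]=\frac M{2n}\Big(\sigma_0+\frac{\bar a}2-\varphi_\xi\Omega\Big)\le-\frac{c_1}n\tag{20}$$

for some constant $c_1>0$.

*Prize mode.* This mode is used with probability $J=c_1/(2n)$. The device picks a leader uniformly. It draws $j\in\{0,\dots,m\}$ from a distribution $\pi_\xi$ that depends on the leader's class, and picks $j$ companions uniformly. These users learn their roles and $j$. All others hear "stop". Since $P_i\le1$, (20) shows that the residual after "stop" is at most zero, so this message is obeyed.

The leader is recommended $\gamma(t_i)x_j$ and each companion $\gamma(t_i)x_j'$. They obey if $x_0=1$ and, for $j\ge1$, the numbers $x_j,x_j'$ are positive and solve

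$$x_j=1-j\bar\gamma x_j',\qquad x_j'=1-\hat g_jx_j-(j-1)\bar\gamma x_j',$$

where $\hat g_j$ is the leader's expected $\gamma$ given $j$. When $\pi_1=\pi_0$, this system has determinant $(1-\bar\gamma)(1+j\bar\gamma)>0$ and solution $x_j=x_j'=1/(1+j\bar\gamma)$.

The numbers $1/(1+j\bar\gamma)$ are positive and distinct. Their powers with exponents $0,1+\tau_1,\dots,1+\tau_m$ thus form an invertible generalized Vandermonde matrix. Choose $(\nu_j)$ with $\sum_j\nu_j=0$ such that $\sum_j\nu_j(1+j\bar\gamma)^{-1-\tau}$ equals $1$ for $\tau=\tau_*$ and $-1$ for every other type.

Let $\pi_0$ be uniform and $\pi_1=\pi_0+\eta'\nu$. For a small constant $\eta'>0$, $\pi_1$ is a distribution and the solutions $x_j,x_j'$ remain positive. By continuity, the sums $\sum_j\nu_jx_j^{1+\tau}$ have the prescribed signs.

*Honesty.* The distribution of $X_i$ depends on $i$'s report only through its class, and

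$$\begin{aligned}&\mathbb E[X_i^{1+\tau}\mid\xi=1]-\mathbb E[X_i^{1+\tau}\mid\xi=0]\\&\qquad=\frac{J\eta'}n\sum_j\nu_jx_j^{1+\tau}+(1-J)\Big(1-\frac M{2n}\Big)\big(A_1^{1+\tau}-A_0^{1+\tau}\big).\end{aligned}$$

For $\tau\ne\tau_*$, both terms are at most zero. For $\tau=\tau_*$, the first term is at least $c/n^2$. The second is zero in Case B and $O(n^{-1-\tau_*})=o(n^{-2})$ in Case A. Hence (4) holds, and the mechanism is incentive compatible by Lemma 1.

Its outcome differs from (6), since users sometimes stop. Every user is the leader with probability $J/n$, and therefore has expected utility at least $c/n^2$. ∎

## References

[1] L. Canzian, Y. Xiao, W. Zame, M. Zorzi, and M. van der Schaar, "Designing information revelation and intervention with an application to flow control," arXiv:1207.4044, 2012.

[2] R. B. Myerson, "Optimal coordination mechanisms in generalized principal-agent problems," *J. Math. Econ.*, vol. 10, pp. 67–81, 1982.

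[3] F. Forges, "An approach to communication equilibria," *Econometrica*, vol. 54, pp. 1375–1385, 1986.

[4] J. Park and M. van der Schaar, "The theory of intervention games for resource sharing in wireless communications," *IEEE J. Sel. Areas Commun.*, vol. 30, pp. 165–175, 2012.

[5] Y. Gai, H. Liu, and B. Krishnamachari, "A packet dropping-based incentive mechanism for M/M/1 queues with selfish users," in *Proc. IEEE INFOCOM*, 2011.

[6] M. Goltsman and G. Pavlov, "Communication in Cournot oligopoly," *J. Econ. Theory*, vol. 153, pp. 152–176, 2014.

[7] Y. Dai and A. Merotto, "When is mediated communication possible?" arXiv:2611.10300, 2026.

[8] A. Neyman, "Correlated equilibrium and potential games," *Int. J. Game Theory*, vol. 26, pp. 223–227, 1997.

[9] T. Ui, "Correlated equilibrium and concave games," *Int. J. Game Theory*, vol. 37, pp. 1–13, 2008.

[10] M. Kearns, M. M. Pai, R. Rogers, A. Roth, and J. Ullman, "Robust mediators in large games," arXiv:1512.02698, 2015.

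[11] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, "Privacy and truthful equilibrium selection for aggregative games," in *Proc. WINE*, 2015.

[12] D. Bergemann and S. Morris, "Robust predictions in games with incomplete information," *Econometrica*, vol. 81, pp. 1251–1308, 2013.

[13] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, pp. 243–258, 1996.

[14] E. C. Prescott and R. M. Townsend, "General competitive analysis in an economy with private information," *Int. Econ. Rev.*, vol. 25, pp. 1–20, 1984.

[15] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: complete information," *Econometrica*, vol. 60, pp. 993–1008, 1992.

[16] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *Proc. ITCS*, 2012.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

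[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
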